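\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{The Optimal Speed of Douglas-Rachford Algorithmic Structures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The string-averaging, block-iterative, cyclic and $m$-set Douglas-Rachford schemes for convex feasibility are all assembled from reflections by compositions and convex combinations. We determine how fast a method of this kind can be. For $m\geq3$ sets with regularity constant $\mu\to0$, the least number of parallel rounds of reflections that guarantees relative error $\varepsilon$ is asymptotic to $\frac{m-2}{2m\mu}\ln\frac1\varepsilon$. Without regularity, the best normalized mean square residual after $N$ rounds is asymptotic to $\frac{m-2}{4\ee mN}$. The lower bounds hold with unlimited parallelism and with strings, blocks and weights tuned to the instance. They are attained, for arbitrary closed convex sets, by a new scheme in which each set reflects the mean of the points produced by the other sets. Thus the quadratic acceleration that reflections provide for two sets is lost for three. It is lost even in $\mathbb{R}^3$ when the intersection has nonempty interior. For sparse problems it survives exactly when no block of variables is shared by three sets, and the $m$-set algorithm of Censor and Mansour then achieves it.
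\end{abstract}

\section{Introduction}

\textbf{Contribution of this paper.} Given closed convex subsets $C_1,\dots,C_m$ of a real Hilbert space $\HH$ with nonempty intersection $C$, the convex feasibility problem (CFP) asks for a point of $C$. For two sets there is a strong reason to prefer reflections to projections. The mean of $N$ alternating reflections is within $O(1/N)$ of both sets, whereas alternating projections guarantee only $O(1/\sqrt N)$.

Censor and Mansour \cite{cm} proposed three ways of carrying the Douglas-Rachford (DR) method over to many sets: a string-averaging scheme (SA-DR), a block-iterative scheme (BI-DR), and an algorithm based on $m$-set-DR operators. They proved convergence to a solution when $\operatorname{int}C\neq\emptyset$. They left open whether these structures bring a computational advantage, and which of their many variants should be preferred. We answer both questions in the worst-case sense, for all methods built from reflections by compositions and convex combinations.

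Let $g(x)^2$ be the mean of the squared distances from $x$ to the sets, and call the sets $\mu$-regular if $g^2\geq\mu\,d(\cdot,C)^2$. Denote by $N_m(\mu,\varepsilon)$ the least number of parallel rounds of reflections that always suffices to reduce the distance to $C$ by the factor $\varepsilon$ on $\mu$-regular problems. Denote by $\Gamma_m(N)$ the best value of $g(x)^2/d(x^0,C)^2$ that can be guaranteed after $N$ rounds without any regularity. Our main result, Theorem~\ref{thm:main}, states that for $m\geq3$
\begin{equation}\label{eq:main}
\begin{split}
N_m(\mu,\varepsilon)&=\bigl(1+O(\mu^{1/3})\bigr)\,\frac{m-2}{2m\mu}\,\ln\frac1\varepsilon,\\
\Gamma_m(N)&=\bigl(1+O(N^{-1/3})\bigr)\,\frac{m-2}{4\ee mN}.
\end{split}
\end{equation}
For $m=2$ both leading terms vanish, and the correct orders are $N_2(\mu,\frac12)\asymp\mu^{-1/2}$ and $\Gamma_2(N)\asymp N^{-2}$.

Both values in (\ref{eq:main}) are attained by a new scheme, which we call Leave-One-Out Douglas-Rachford (LO-DR). It uses $m$ reflections per round and needs no interior point to converge. In the worst case, each of the three schemes of \cite{cm} requires asymptotically at least twice as many rounds, however it is configured (Corollary~\ref{cor:old}).

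Two further results locate the obstruction. The hypothesis $\operatorname{int}C\neq\emptyset$ does not remove it: three circular cylinders in $\mathbb{R}^3$ already rule out quadratic acceleration (Theorem~\ref{thm:cyl}). Sparsity can remove it: the order $\mu^{-1/2}$ is available for a sparsity pattern if and only if no block of variables is involved in three sets, and then the $m$-set algorithm of \cite{cm} attains this order (Theorem~\ref{thm:sparse}).

\textbf{The framework.} In one round a method may reflect any number of known points in any of the sets, and then form any convex combinations of the points known so far. All its choices may depend on the instance. This covers relaxed projections with parameters in $[0,2]$ under any control \cite{bb}, string-averaging and block-iterative projections \cite{ceh,ac}, the cyclic, anchored and generalized DR schemes \cite{bt,bnp,dp}, the $r$-set schemes \cite{cm,acg,bgr}, and their ergodic and Halpern versions.

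The essential restriction is that weights are nonnegative. Momentum, extrapolation and circumcenters are excluded. So is product space DR for $m\geq3$, since the reflection in the diagonal has the coefficient $2/m-1<0$. Some such restriction is needed: a restarted accelerated gradient method applied to $g^2$ uses only $O(\mu^{-1/2}\ln(1/\varepsilon))$ rounds \cite{nng}.

\textbf{Current literature.} The papers cited above, and recent ones such as \cite{cnr}, prove convergence or upper bounds on rates for particular structures. Sharp results are known for two sets. F\"alt and Giselsson found the optimal parameters of generalized alternating projections for two subspaces \cite{fg1}, and extended the rates locally to manifolds and to convex sets with an identification property \cite{fg2}. The ergodic rate of alternating reflections is covered by Davis and Yin \cite{dy}. Zamani and Glineur \cite{zg} determined the exact sublinear rate of alternating projections, in which the number $\ee$ also appears. For many blocks, lower bounds for particular orderings are given in \cite{sy,xxs}. We know of no earlier lower bound for the whole class considered here, and of no member that was shown to be optimal in it.

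Several ideas below come from elsewhere. That nonnegative weights can prevent acceleration is familiar from the conductance bound for lifted Markov chains \cite{clp}, and Fran\c{c}a and Bento \cite{fb} observed that ADMM, viewed as a lifting, has negative entries. Our extremal subspaces realize Haagerup's positive definite function on a tree \cite{h}, in the manner of Pytlik and Szwarc \cite{ps}. LO-DR is a particular choice of parameters for generalized alternating projections in Pierra's product space \cite{p}, and on subspaces it is an analogue of the non-backtracking random walk \cite{abls}. The cancellation used for sparse problems resembles the exchange along edges in the primal-dual method of multipliers \cite{zh}.

\textbf{Potential computational advantages.} On subspaces, Cimmino's mean of reflections \cite{c} contracts the slowest mode by $1-2\mu$ per round. By (\ref{eq:main}), the largest speed-up over this that any structure can guarantee is $m/(m-2)$. A single processor projecting onto uniformly random sets, as in \cite{sv}, reaches root mean square error $\varepsilon$ in about $(2/\mu)\ln(1/\varepsilon)$ steps, by (\ref{eq:pyth}) below. Unlimited parallelism and the best design together therefore gain a factor of only $4m/(m-2)\leq12$ over it.

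These are worst-case statements, and we report no experiments. The examples giving the sharp constants have dimension exponential in $N$; the example in $\mathbb{R}^3$ gives the right order only. We do not determine the best constant when all reflections, rather than rounds, are counted.

\textbf{Structure of the paper.} Section~\ref{sec:prel} defines the model. Section~\ref{sec:lo} presents LO-DR and its rates. Section~\ref{sec:opt} proves the matching lower bounds and treats special cases. Section~\ref{sec:sparse} concerns sparse problems.

\section{Preliminaries}\label{sec:prel}

Throughout, $C_1,\dots,C_m\subseteq\HH$ are closed and convex, $C:=\bigcap_iC_i\neq\emptyset$, $P_i$ is the projection onto $C_i$, and $R_i:=2P_i-\Id$. We use the following standard facts \cite{bc}. The operators $P_i$ and $R_i$ are nonexpansive, and for $x\in\HH$ and $y\in C_i$,
\begin{gather}
\ip{x-P_ix}{y-P_ix}\leq0,\label{eq:vi}\\
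\|P_ix-y\|^2\leq\|x-y\|^2-d(x,C_i)^2.\label{eq:pyth}
\end{gather}
The \emph{$r$-set-DR operators} of \cite{cm} are the operators $\frac12(\Id+R_{i_r}\cdots R_{i_1})$. We allow $r=1$, which gives the projections.

\begin{defn}
The \emph{residual} of $x$ is $g(x):=\bigl(\frac1m\sum_{i}d(x,C_i)^2\bigr)^{1/2}$. The family of sets is \emph{$\mu$-regular} if $g(x)^2\geq\mu\,d(x,C)^2$ for all $x\in\HH$.
\end{defn}

\begin{defn}\label{def:K}
The set of points \emph{reachable from $x$ in $N$ rounds} is defined by $\KK_0(x):=\{x\}$ and
\[
\KK_{N+1}(x):=\operatorname{conv}\Bigl(\KK_N(x)\cup\bigcup_{i=1}^mR_i\bigl(\KK_N(x)\bigr)\Bigr).
\]
\end{defn}

By induction, if $y\in\KK_N(x)$, then $\KK_{N'}(y)\subseteq\KK_{N+N'}(x)$ and
\begin{equation}\label{eq:fejer}
\|y-c\|\leq\|x-c\|\quad\text{for all }c\in C.
\end{equation}

\begin{defn}
$N_m(\mu,\varepsilon)$ is the least $N$ such that, for every $\mu$-regular family of $m$ sets and every $x^0$, some $x\in\KK_N(x^0)$ satisfies $d(x,C)\leq\varepsilon\,d(x^0,C)$. Further,
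\[
\Gamma_m(N):=\sup\ \inf_{x\in\KK_N(x^0)}\frac{g(x)^2}{d(x^0,C)^2},
\]
where the supremum is over all families of $m$ sets and all $x^0\notin C$. In both definitions $\HH$ is arbitrary.
\end{defn}

The next error bound is classical, see \cite{gpr}.

\begin{lem}\label{lem:int}
If $C$ contains the closed ball of radius $\rho>0$ centered at $z$, then $d(x,C)\leq\rho^{-1}\|x-z\|\max_id(x,C_i)$ for all $x$.
\end{lem}

\begin{proof}
Let $\eta:=\max_id(x,C_i)>0$. The point $(\rho x+\eta z)/(\rho+\eta)$ is a convex combination of $P_ix$ and $z+(\rho/\eta)(x-P_ix)\in C$, for each $i$. It therefore lies in $C$, and its distance from $x$ is at most $\eta\|x-z\|/\rho$.
\end{proof}

Give $\HH^m$ the inner product $\frac1m\sum_i\ip{x_i}{y_i}$, identify $\HH$ with the diagonal subspace $D$, and put $\bC:=C_1\times\dots\times C_m$. Then $P_D$ takes the mean of the components, and
\begin{equation}\label{eq:lift}
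C=\bC\cap D,\qquad g(x)=d(x,\bC)\quad(x\in D).
\end{equation}

\begin{lem}\label{lem:warm}
The point $x'$ obtained from $x$ by $k_0\geq1$ steps of the simultaneous projection method $x\mapsto P_DP_{\bC}x$ satisfies $d(x',C)\leq d(x,C)$ and $g(x')^2\leq d(x,C)^2/k_0$.
\end{lem}

\begin{proof}
Let $x^+:=P_DP_{\bC}x$. Then $g(x^+)\leq\|x^+-P_{\bC}x\|\leq g(x)$. By (\ref{eq:pyth}) for $\bC$, also $d(x^+,C)^2\leq d(x,C)^2-g(x)^2$. Sum over the steps.
\end{proof}

\section{Leave-One-Out Douglas-Rachford}\label{sec:lo}

\subsection{The algorithm}

Let $m\geq3$ and fix a damping parameter $0<\delta\leq\frac12$.

\medskip
\noindent\textbf{Algorithm 1. The Leave-One-Out Douglas-Rachford Scheme.}

\noindent\textbf{Initialization:} Choose $x^0\in\HH$ and set $y_1^0=\dots=y_m^0:=x^0$.

\noindent\textbf{Iterative Step:} Given $y_1^k,\dots,y_m^k$,

\noindent(i) Compute, in parallel for $i=1,\dots,m$,
\begin{equation}
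z_i^k:=\Bigl(1-\frac\delta2\Bigr)R_iy_i^k+\frac\delta2\,y_i^k.
\end{equation}
\noindent(ii) Pass to each set the mean of the other results, and record the overall mean:
\begin{equation}
y_i^{k+1}:=\frac1{m-1}\sum_{j\neq i}z_j^k,\qquad x^{k+1}:=\frac1m\sum_{j=1}^mz_j^k.
\end{equation}

Clearly $x^k\in\KK_k(x^0)$. For subspaces and $\delta=0$, the point $x^k$ would be the mean of $R_{i_k}\cdots R_{i_1}x^0$ over all $m(m-1)^{k-1}$ strings in which consecutive indices differ. These are the strings that never undo a reflection.

\subsection{Convergence proofs}

Put
\begin{gather*}
\alpha:=1-\delta,\qquad\beta:=\frac1{m-1},\qquad\gamma:=\alpha\beta,\qquad t:=\frac{1+\alpha}{1-\gamma},\\
h:=(1+\beta)t=\frac{(2-\delta)m}{m-2+\delta},\qquad\nu:=\frac{t(2+\beta-\gamma)}{1-\gamma}.
\end{gather*}
Then $\gamma\leq\beta\leq\frac12$, $1\leq t\leq4$, $h\leq6$ and $\nu\leq20$.

Let $\mathbf{y}^k:=(y_i^k)_i$, $\mathbf{p}^k:=P_{\bC}\mathbf{y}^k$ and $\mathbf{n}^k:=\mathbf{y}^k-\mathbf{p}^k$. The algorithm reads
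\begin{equation}\label{eq:gap}
\mathbf{y}^{k+1}=(P_D-\beta P_{D^\perp})(\mathbf{p}^k-\alpha\mathbf{n}^k),\qquad x^k=P_D\mathbf{y}^k.
\end{equation}
The analysis uses only (\ref{eq:lift}), (\ref{eq:gap}) and the fact that $\bC$ is closed and convex. Decompose
\[
\mathbf{p}^k=a_k+b_k,\qquad\mathbf{n}^k=u_k+v_k,\qquad a_k,u_k\in D,\quad b_k,v_k\in D^\perp.
\]
The map $\mathbf{y}^k\mapsto\mathbf{y}^{k+1}$ is nonexpansive and fixes the points of $C$. Hence
\begin{equation}\label{eq:bdd}
\|x^k-c\|\leq\|x^0-c\|,\qquad\|a_k-c\|\leq\|x^0-c\|\qquad(c\in C).
\end{equation}
We have $x^k=a_k+u_k$ and $v_0=-b_0$. Writing $\Delta$ for the increment from $k$ to $k+1$, we get from (\ref{eq:gap})
\begin{gather}
\Delta x=-(1+\alpha)u_k,\qquad\Delta a=-(u_{k+1}+\alpha u_k),\label{eq:rec1}\\
v_{k+1}-\gamma v_k=-(b_{k+1}+\beta b_k).\label{eq:rec2}
\end{gather}
Define the energy
\[
E_k:=\|x^k-\mathbf{p}^k\|^2=\|u_k\|^2+\|b_k\|^2.
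\]
It satisfies $E_k\geq g(x^k)^2$, with equality for $k=0$.

\begin{lem}\label{lem:energy}
For all $k\geq0$,
\[
E_k-E_{k+1}\geq(1-\alpha^2)\|u_k\|^2+\frac{1-\beta}{1+\beta}\bigl(\|\Delta a\|^2+\|\Delta b\|^2\bigr).
\]
\end{lem}

\begin{proof}
Let $\Phi:=u_{k+1}-\gamma u_k$ and $\Psi:=b_{k+1}+\beta b_k$. By (\ref{eq:rec2}), $\mathbf{n}^{k+1}-\gamma\mathbf{n}^k=\Phi-\Psi$. By (\ref{eq:vi}) for $\bC$, $\ip{\mathbf{n}^{k+1}}{\Delta\mathbf{p}}\geq0\geq\ip{\mathbf{n}^k}{\Delta\mathbf{p}}$. Therefore
\begin{equation}\label{eq:J1}
\ip\Phi{\Delta a}\geq\ip\Psi{\Delta b}.
\end{equation}
Now
\[
\Phi=\frac{1+\beta}2(u_{k+1}-\alpha u_k)-\frac{1-\beta}2\Delta a,\qquad
\Psi=\frac{1+\beta}2(b_{k+1}+b_k)+\frac{1-\beta}2\Delta b.
\]
Substituting in (\ref{eq:J1}), using (\ref{eq:rec1}), and dividing by $(1+\beta)/2$ gives
\[
\alpha^2\|u_k\|^2-\|u_{k+1}\|^2-\frac{1-\beta}{1+\beta}\|\Delta a\|^2\geq\|b_{k+1}\|^2-\|b_k\|^2+\frac{1-\beta}{1+\beta}\|\Delta b\|^2,
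\]
which is the claim.
\end{proof}

For $c\in C$ put $\sigma_k:=\ip{\mathbf{n}^k}{\mathbf{p}^k-c}$, which is nonnegative by (\ref{eq:vi}). Let $\hat x_k:=x^k-tu_k$ and
\begin{equation}\label{eq:V}
V_k(c):=\|\hat x_k-c\|^2+2t\sigma_k+\nu\|b_k\|^2+\frac{12}\delta E_k.
\end{equation}
Since $\sigma_k=\ip{u_k}{x^k-c}-\|u_k\|^2+\ip{v_k}{b_k}$, we also have
\begin{equation}\label{eq:V2}
V_k(c)-\|x^k-c\|^2=(t^2-2t)\|u_k\|^2+2t\ip{v_k}{b_k}+\nu\|b_k\|^2+\frac{12}\delta E_k.
\end{equation}
The right-hand side does not depend on $c$.

\begin{lem}\label{lem:lyap}
For all $c\in C$ and $k\geq0$, $V_{k+1}(c)\leq V_k(c)-2hE_k-t\sigma_k$.
\end{lem}

\begin{proof}
Keep $\Phi$ and $\Psi$ as above. Since $\ip{\mathbf{n}^k}{\mathbf{p}^{k+1}-c}\leq\sigma_k$, taking the inner product of $\mathbf{n}^{k+1}-\gamma\mathbf{n}^k$ with $\mathbf{p}^{k+1}-c$ gives
\begin{equation}\label{eq:J2}
\ip\Phi{a_{k+1}-c}\geq\ip\Psi{b_{k+1}}+\sigma_{k+1}-\gamma\sigma_k.
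\end{equation}
From (\ref{eq:rec1}) and $t(1-\gamma)=1+\alpha$ we obtain $\Delta\hat x=-t\Phi$ and
\begin{align*}
\tfrac12(\hat x_k+\hat x_{k+1})&=a_{k+1}+(1-t)u_{k+1}+\tfrac t2\Phi\\
&=a_{k+1}+\frac\gamma{1-\gamma}\Delta a+\frac{1-\alpha}{2(1-\gamma)}\Phi.
\end{align*}
Dropping a nonpositive multiple of $\|\Phi\|^2$ and applying (\ref{eq:J1}) and (\ref{eq:J2}),
\begin{align*}
\Delta\|\hat x-c\|^2&\leq-2t\Bigl(\ip\Phi{a_{k+1}-c}+\frac\gamma{1-\gamma}\ip\Phi{\Delta a}\Bigr)\\
&\leq-2t\Bigl(\sigma_{k+1}-\gamma\sigma_k+\frac{\ip\Psi{b_{k+1}-\gamma b_k}}{1-\gamma}\Bigr).
\end{align*}
Expansion shows that
\[
\ip\Psi{b_{k+1}-\gamma b_k}=(1+\beta)(1-\gamma)\|b_k\|^2+\frac{2+\beta-\gamma}2\Delta\|b\|^2-\frac{\beta-\gamma}2\|\Delta b\|^2.
\]
Consequently, the sum of the first three terms in (\ref{eq:V}) has increment at most
\[
-2h\|b_k\|^2-2t(1-\gamma)\sigma_k+\frac{t(\beta-\gamma)}{1-\gamma}\|\Delta b\|^2\leq-2h\|b_k\|^2-t\sigma_k+4\|\Delta b\|^2.
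\]
By Lemma~\ref{lem:energy}, the last term in (\ref{eq:V}) has increment at most $-12\|u_k\|^2-8\|\Delta b\|^2$. Add the two bounds and use $h\leq6$.
\end{proof}

\begin{thm}\label{thm:lo}
\textup{\textbf{(LO-DR).}} Let $\{x^k\}$ be generated by Algorithm 1. Put $d_0:=d(x^0,C)$, $g_0:=g(x^0)$ and $M:=\sqrt{22/\delta}$.
\begin{enumerate}
\item The sequence $\{x^k\}$ converges weakly to a point of $C$.
\item For all $k\geq1$,
\[
g(x^k)^2\leq\frac1{2hk}\Bigl(\frac{d_0^2}\ee+10d_0g_0+\frac{175}\delta g_0^2\Bigr).
\]
\item If the family is $\mu$-regular and $\eta:=2h\mu/(1+M\sqrt\mu)^2$, then for all $k\geq0$,
\[
d(x^k,C)^2\leq(1+2\delta)(1-\eta)^k\bigl(d_0^2+M^2g_0^2\bigr).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:energy}, $\|b_k\|\leq\sqrt{E_k}\leq g_0$. Then (\ref{eq:rec2}) gives $\|v_{k+1}\|\leq\frac12\|v_k\|+\frac32g_0$, and so $\|v_k\|\leq3g_0$. By (\ref{eq:V2}),
\begin{equation}\label{eq:close}
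\bigl|V_k(c)-\|x^k-c\|^2\bigr|\leq(20+24+12/\delta)g_0^2\leq34g_0^2/\delta.
\end{equation}

(i) By Lemma~\ref{lem:lyap}, the nonnegative sequence $V_k(c)$ converges and $E_k\to0$. The right-hand side of (\ref{eq:V2}) tends to zero, so $\|x^k-c\|$ converges for every $c\in C$. Since $g(x^k)\to0$ and $g$ is weakly lower semicontinuous, all weak cluster points lie in $C$. These two properties imply weak convergence to a point of $C$, by Opial's lemma \cite{bc}.

(ii) Let $c:=P_Cx^0$, $A:=\frac{1-\alpha}{1+\alpha}$ and $B:=\frac{1-\beta}{1+\beta}$, so that $A+B=2/h$. Put $\zeta_j:=(Ax^j+Ba_j)/(A+B)-c$. Lemma~\ref{lem:energy}, (\ref{eq:rec1}) and convexity of the squared norm give
\begin{equation}\label{eq:zeta}
E_j-E_{j+1}\geq A\|x^{j+1}-x^j\|^2+B\|a_{j+1}-a_j\|^2\geq\frac2h\|\zeta_{j+1}-\zeta_j\|^2.
\end{equation}
Let $\zeta$, $V$ and $F$ be the piecewise linear functions on $[0,1]$ whose values at $\tau=j/k$ are $\zeta_j$, $V_j(c)$ and $2hkE_j$, respectively. Put $Z:=\|\zeta\|^2$.

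We first compare $V$ with $Z$. By (\ref{eq:bdd}) and $\|x^j-a_j\|\leq g_0$, the numbers $\|\zeta_j\|^2$ and $\|x^j-c\|^2$ differ by at most $2d_0g_0$. Between two nodes, $Z$ differs from its linear interpolant by at most $\frac14\|\zeta_{j+1}-\zeta_j\|^2\leq g_0^2$. With (\ref{eq:close}) this yields
\[
|V-Z|\leq\omega:=2d_0g_0+35g_0^2/\delta\quad\text{on }[0,1].
\]

Away from the nodes, Lemma~\ref{lem:lyap} and the monotonicity of $E_j$ give $V'\leq-F$. From (\ref{eq:zeta}) and $\|2\zeta'+\zeta\|^2\geq0$ we get
\[
F'\leq-4\|\zeta'\|^2\leq2Z'+Z.
\]
Hence $\Lambda(\tau):=\ee^\tau\bigl(\tau(F-2Z)+(1+\tau)V\bigr)$ satisfies
\begin{align*}
\ee^{-\tau}\Lambda'&=(1+\tau)(F+V'-2Z)+\tau(F'-2Z')+(2+\tau)V\\
&\leq(2+\tau)(V-Z)\leq(2+\tau)\omega.
\end{align*}
We have $\Lambda(0)=V(0)\leq d_0^2+\omega$ and $\Lambda(1)\geq\ee(F(1)-2\omega)$, while $\int_0^1(2+\tau)\ee^\tau d\tau=2\ee-1$. Therefore $2hkE_k=F(1)\leq d_0^2/\ee+5\omega$, which proves (ii).

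(iii) By (\ref{eq:V2}), $V_k^*:=\min_{c\in C}V_k(c)$ is attained at $c=P_Cx^k$. For this $c$, regularity gives $\|x^k-c\|^2\leq E_k/\mu$, and so
\[
V_k^*-2t\sigma_k\leq\bigl(\|x^k-c\|+4\|u_k\|\bigr)^2+20\|b_k\|^2+\frac{12}\delta E_k\leq\bigl(\mu^{-1/2}+M\bigr)^2E_k.
\]
As $\eta\leq2h/M^2\leq\frac12$, it follows that $\eta V_k^*\leq2hE_k+t\sigma_k$. Lemma~\ref{lem:lyap} now gives $V_{k+1}^*\leq V_{k+1}(c)\leq(1-\eta)V_k^*$.

Since $v_0=-b_0$, (\ref{eq:V2}) shows that $V_0^*\leq d_0^2+M^2g_0^2$. Finally, by the Cauchy-Schwarz inequality,
\[
d(x^k,C)^2\leq\bigl(\|\hat x_k-c\|+4\sqrt{E_k}\bigr)^2\leq\Bigl(1+\frac{16\delta}{12}\Bigr)V_k^*.\qedhere
\]
\end{proof}

\section{The optimal speed}\label{sec:opt}

\subsection{The extremal subspaces}

\begin{prop}\label{prop:tree}
Let $m\geq3$, $n\geq1$ and $\frac1{m-1}<q<1$. There exist $m$ subspaces of a Euclidean space, with $C=\{0\}$, and a unit vector $x^0$ such that:
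\begin{enumerate}
\item The family is $\mu(q)$-regular, where $\mu(q):=\dfrac{(1-q)((m-1)q-1)}{2mq}$.
\item $\ip x{x^0}\geq q^N$ for all $N\leq n$ and $x\in\KK_N(x^0)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $W$ be the set of words $w=i_1\cdots i_\ell$ in the letters $1,\dots,m$, of length $0\leq|w|=\ell\leq n$, in which adjacent letters differ. Let $\HH$ have the orthonormal basis $\{e_w\}_{w\in W}$. Put $x^0:=e_\emptyset$ and $\bar q:=\sqrt{1-q^2}$. Define a linear map $U_i$ by
\[
U_ie_\emptyset:=qe_\emptyset+\bar qe_i,\qquad U_ie_i:=\bar qe_\emptyset-qe_i,
\]
and by the following rule for each nonempty word $w$ not beginning with $i$: if $|w|<n$, then $U_i$ interchanges $e_w$ and $e_{iw}$, and if $|w|=n$, then $U_ie_w:=-e_w$. Each $U_i$ is a symmetric involution. It is therefore the reflection $R_i$ in the subspace $C_i:=\operatorname{Fix}U_i$.

(i) Let $Q:=\frac1m\sum_iU_i$. Then $g(x)^2=\frac12(\|x\|^2-\ip x{Qx})$, and the off-diagonal entries of $Q$ are nonnegative. Put
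\[
r:=\frac1{(m-1)q},\qquad\lambda:=\frac{(m-1)q+q^{-1}}m=\frac{r^{-1}+(m-1)r}m.
\]
Define a positive vector $f$ by $f_\emptyset:=m/((m-1)\bar q)$ and $f_w:=r^{|w|}$ for $w\neq\emptyset$. Since $\lambda-q=\bar q^2/(mq)$, we have
\[
(Qf)_\emptyset=qf_\emptyset+\bar qr=\lambda f_\emptyset.
\]
If $w$ begins with $i$, then $(U_if)_w=r^{|w|-1}$; for $w=i$ this is the identity $\bar qf_\emptyset-qr=1$. For $j\neq i$ we have $(U_jf)_w\leq r^{|w|+1}$. Thus $Qf\leq\lambda f$ componentwise. Applying $2x_vx_w\leq x_v^2f_w/f_v+x_w^2f_v/f_w$ to the off-diagonal terms gives
\[
\ip x{Qx}\leq\sum_wx_w^2\frac{(Qf)_w}{f_w}\leq\lambda\|x\|^2.
\]
Since $(1-\lambda)/2=\mu(q)>0$, this proves that $C=\{0\}$ and that (i) holds.

(ii) For $w=i_1\cdots i_\ell\in W$ let
\[
\xi_w:=q^\ell e_\emptyset+\bar q\sum_{k=1}^\ell q^{\ell-k}e_{i_1\cdots i_k}.
\]
If $|w|<n$ and $w$ does not begin with $i$, then $U_i\xi_w=\xi_{iw}$ by the definitions, and hence $U_i\xi_{iw}=\xi_w$. By linearity and induction,
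\[
\KK_N(x^0)=\operatorname{conv}\{\xi_w:|w|\leq N\}\qquad(N\leq n).
\]
The claim follows from $\ip{\xi_w}{e_\emptyset}=q^{|w|}$.
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{thm:main}
Let $m\geq3$. For $0<\mu\leq\frac1{36}$, $0<\varepsilon\leq\frac12$ and $N\geq27$,
\begin{align*}
N_m(\mu,\varepsilon)&=\bigl(1+O(\mu^{1/3})\bigr)\,\frac{m-2}{2m\mu}\,\ln\frac1\varepsilon,\\
\Gamma_m(N)&=\bigl(1+O(N^{-1/3})\bigr)\,\frac{m-2}{4\ee mN},
\end{align*}
with absolute implied constants. The lower bounds hold for subspaces of Euclidean spaces. The upper bounds are attained by simultaneous projections followed by Algorithm 1, with parameters depending only on $\mu$ or on $N$, respectively.
\end{thm}

\begin{proof}
Put $h_m:=2m/(m-2)\in(2,6]$.

\emph{Lower bounds.} We have
\[
h_m\mu(q)=(1-q)\Bigl(1-\frac{1-q}{(m-2)q}\Bigr),
\]
and the last factor is at least $\frac23$ for $q\in[\frac34,1]$. Thus $\mu(\frac34)\geq\frac1{36}$, and for each $\mu\in(0,\frac1{36}]$ there is $q\in[\frac34,1)$ with $\mu(q)=\mu$. It satisfies $1-q\leq9\mu$, and therefore
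\begin{equation}\label{eq:q}
\ln(1/q)=(1+O(\mu))\,h_m\mu.
\end{equation}
In Proposition~\ref{prop:tree} with $n\geq N$, every $x\in\KK_N(x^0)$ has $d(x,C)\geq q^N$ and $g(x)^2\geq\mu q^{2N}$, while $d(x^0,C)=1$. The first inequality gives $N_m(\mu,\varepsilon)\geq\ln(1/\varepsilon)/\ln(1/q)$. The second, with $\mu:=1/(2h_mN)$, gives $\Gamma_m(N)\geq(1-O(1/N))/(2\ee h_mN)$.

\emph{Upper bounds.} Let $d$ be the distance from the starting point to $C$. Given $\delta$, perform $k_0:=\lceil\delta^{-2}\rceil$ simultaneous projections and then $k$ steps of Algorithm 1. This takes $k_0+k$ rounds. By Lemma~\ref{lem:warm}, Algorithm 1 starts with $d_0\leq d$ and $g_0\leq\delta d$. Also $h_m(1-\frac32\delta)\leq h\leq h_m$.

For the first formula take $\delta:=\mu^{1/3}$. Then $M\sqrt\mu=\sqrt{22}\,\delta$, so $1/\eta=(1+O(\delta))/(2h_m\mu)$. Theorem~\ref{thm:lo}(iii) gives
\[
d(x^k,C)^2\leq(1+2\delta)(1+22\delta)\ee^{-\eta k}d^2.
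\]
This is at most $\varepsilon^2d^2$ for $k:=\lceil(2\ln(1/\varepsilon)+24\delta)/\eta\rceil$. Since $k_0=O(\delta/\mu)$, the number of rounds is $(1+O(\delta))\ln(1/\varepsilon)/(h_m\mu)$.

For the second formula take $\delta:=N^{-1/3}$ and $k:=N-k_0$. Theorem~\ref{thm:lo}(ii) gives
\[
g(x^k)^2\leq\frac{(\ee^{-1}+185\delta)\,d^2}{2hk}=\frac{(1+O(\delta))\,d^2}{2\ee h_mN}.\qedhere
\]
\end{proof}

\subsection{Special cases}

We first consider the schemes of \cite{cm}, which take a midpoint with the identity in every DR operator. This costs a factor of two.

\begin{cor}\label{cor:old}
Let $m\geq3$ and $\mu\leq\frac1{36}$. A method composed of $r$-set-DR operators, with arbitrary values of $r\geq1$, by compositions and convex combinations needs at least $(1-O(\mu))\frac{m-2}{m\mu}\ln\frac1\varepsilon$ rounds to guarantee relative error $\varepsilon$ on $\mu$-regular problems. Here one $r$-set-DR operator takes $r$ rounds. This applies to all three algorithms of \cite{cm}.
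\end{cor}

\begin{proof}
Apply $N$ rounds of the method to the example of Proposition~\ref{prop:tree} with $n\geq N$. By linearity, the output is $x=\sum_\pi c_\pi U_\pi x^0$, where $c_\pi$ are convex weights and $U_\pi$ is a product of $\ell_\pi\leq N$ reflections. For a single $r$-set-DR operator the mean length $\sum_\pi c_\pi\ell_\pi$ equals $r/2$. Mean lengths add under composition and are averaged under convex combination, so the mean length of the method is at most $N/2$. By Jensen's inequality, $\|x\|\geq\sum_\pi c_\pi q^{\ell_\pi}\geq q^{N/2}$. Now use (\ref{eq:q}).
\end{proof}

For comparison, we record the situation for two sets. The upper bounds are the familiar ergodic ones, cf.\ \cite{dy}.

\begin{prop}\label{prop:two}
For $0<\mu\leq\frac12$ and $N\geq1$,
\[
\frac1{3\sqrt\mu}\leq N_2(\mu,\tfrac12)\leq\frac2{\sqrt\mu}+1,\qquad\frac1{36N^2}\leq\Gamma_2(N)\leq\frac1{N^2}.
\]
\end{prop}

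\begin{proof}
Let $N$ be even, let $y_0=x^0,y_1,\dots,y_N$ be obtained by applying $R_1$ and $R_2$ alternately, and let $\bar y$ be the mean of these points. The pairs $(y_0,y_1),\dots,(y_{N-2},y_{N-1})$ have midpoints in $C_1$. Replacing the remaining point $y_N$ by $P_Cx^0$ thus moves the mean into $C_1$. For $C_2$, pair $y_1,\dots,y_N$ and replace $y_0$. By (\ref{eq:fejer}),
\begin{equation}\label{eq:erg}
\max_id(\bar y,C_i)\leq d(x^0,C)/(N+1),
\end{equation}
which gives both upper bounds.

For the lower bounds, take the lines in $\mathbb{R}^2$ at angles $\pm\theta/2$ to $x^0=(1,0)$, with $\theta\leq\pi/2$. They are $\sin^2(\theta/2)$-regular. The set $\KK_N(x^0)$ is the convex hull of unit vectors at angles at most $N\theta$ from $x^0$, so its points have norm at least $\cos N\theta$ if $N\theta\leq\pi/2$. Choose $\theta=2\arcsin\sqrt\mu\leq\pi\sqrt\mu$ and $\theta=\pi/(3N)$, respectively.
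\end{proof}

We turn to the interior point hypothesis of \cite{cm}. Suppose that $C$ contains a unit ball whose center is within distance $\kappa$ of $x^0$. By Lemma~\ref{lem:int} and (\ref{eq:pyth}), projecting onto the remotest set halves the distance to $C$ in $\lceil\kappa^2\ln4\rceil$ steps. For two sets, (\ref{eq:erg}) shows that $2\kappa+1$ reflections suffice. For three sets the order $\kappa^2$ cannot be improved.

\begin{thm}\label{thm:cyl}
For every $\kappa\geq2$ there are three circular cylinders in $\mathbb{R}^3$ containing the unit ball, and a point $x^0\notin C$ with $\|x^0\|=\kappa$, such that
\[
d(x,C)\geq\Bigl(1-\frac{35N}{\kappa^2}\Bigr)d(x^0,C)\quad\text{for all }N\text{ and all }x\in\KK_N(x^0).
\]
Moreover, this family is $(3\kappa)^{-2}$-regular.
\end{thm}

\begin{proof}
Let $w_1,w_2,w_3\in\mathbb{R}^2$ be unit vectors at mutual angles $2\pi/3$, and let $\sin\theta:=2/(\sqrt3\kappa)$. Define
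\[
\ell_i:=(w_i\sin\theta,\cos\theta),\qquad L_i:=\mathbb{R}\ell_i,\qquad C_i:=\{x:d(x,L_i)\leq1\},
\]
and $x^0:=(0,0,\kappa)$. Note that $\|\ell_i-\ell_j\|=2/\kappa$ for $i\neq j$. For $x=(x',x_3)$,
\begin{equation}\label{eq:quad}
\frac13\sum_id(x,L_i)^2=x_3^2\sin^2\theta+\|x'\|^2\Bigl(1-\frac{\sin^2\theta}2\Bigr)\geq\|x\|^2\sin^2\theta.
\end{equation}
Hence $C$ lies in the ball of radius $\sqrt3\kappa/2$. It contains $(0,0,\sqrt3\kappa/2)$, so $d(x^0,C)=(1-\sqrt3/2)\kappa$.

Consider the convex set
\[
X:=\{x:\|x\|\leq\kappa,\ d(x,L_i)\leq3\text{ for }i=1,2,3\},
\]
which contains $x^0$. Let $x\in X$. Either $R_ix=x\in C_i$, or $d(R_ix,L_i)=|2-d(x,L_i)|\leq1$. In both cases $R_ix\in C_i$, and $R_ix-x$ is orthogonal to $\ell_i$ and has norm at most $4$. Also $\|R_ix\|\leq\kappa$ by (\ref{eq:fejer}). Thus $R_ix$ is within distance $1$ of a point $\tau\ell_i$ with $|\tau|\leq\kappa$, and so within distance $3$ of $\tau\ell_j$ for every $j$. Therefore $R_iX\subseteq X$, and $\KK_N(x^0)\subseteq X$ for all $N$.

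A vector of norm at most $4$ orthogonal to $\ell_i$ has third coordinate at most $4\sin\theta$ in absolute value. By induction, $x_3\geq\kappa-4N\sin\theta$ on $\KK_N(x^0)$. For such $x$,
\[
d(x,C)\geq x_3-\frac{\sqrt3\kappa}2\geq d(x^0,C)-\frac{8N}{\sqrt3\kappa}.
\]
The stated estimate follows because $8/(\sqrt3-\frac32)<35$.

For regularity, if $\|x\|\leq\sqrt3\kappa$, then Lemma~\ref{lem:int} gives $d(x,C)\leq3\kappa g(x)$. Otherwise (\ref{eq:quad}) gives $g(x)\geq\|x\|\sin\theta-1\geq\|x\|/(\sqrt3\kappa)$, and $\|x\|\geq d(x,C)$.
\end{proof}

\section{The $m$-set-Douglas-Rachford algorithm on sparse problems}\label{sec:sparse}

Let $\HH=\bigoplus_{j\in J}\HH_j$ be a finite orthogonal sum of blocks of variables, and let $m\geq2$.

\begin{defn}
A \emph{pattern} is a list of subsets $J_1,\dots,J_m$ of $J$. A family of sets has this pattern if membership of $x$ in $C_i$ depends only on the components $x_j$ with $j\in J_i$. The spaces $\HH_j$ are arbitrary. The \emph{overlap} of the pattern is $s:=\max_j\#\{i:j\in J_i\}$.
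\end{defn}

For such a family, $R_i$ changes only the components in $J_i$. Sparse problems also admit \emph{blockwise averaging}, as in \cite{gg}, in which the convex weights may depend on $j$. Formally, the convex hull in Definition~\ref{def:K} is then replaced by the product over $j$ of the convex hulls of the $j$-th components.

The following is Algorithm 3 of \cite{cm}, with equal weights, applied to the list $C_1,\dots,C_m$ repeated $L+1$ times. It uses no blockwise averaging.

\medskip
\noindent\textbf{Algorithm 2. The $m$-set-DR Algorithm on a Repeated List.}

\noindent\textbf{Initialization:} Choose $x^0\in\HH$ and an integer $L\geq1$. Put $n:=m(L+1)$.

\noindent\textbf{Iterative Step:} Given $x^k$, set $y_0:=x^k$ and $y_r:=R_{i}y_{r-1}$ for $r=1,\dots,n$, where $i\equiv r\pmod m$. Then set
\begin{equation}
x^{k+1}:=\frac1{n-1}\sum_{r=2}^n\frac{x^k+y_r}2.
\end{equation}

\begin{thm}\label{thm:sparse}
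Fix a pattern with overlap $s$, and let $0<\varepsilon\leq\frac12$.
\begin{enumerate}
\item If $s\leq2$, then for every $\mu$-regular family with this pattern, Algorithm 2 with $L:=\lceil2/\sqrt{m\mu}\rceil$ satisfies
\[
d(x^{k+1},C)^2\leq\Bigl(1-\frac1{32m}\Bigr)d(x^k,C)^2.
\]
For fixed $m$ it thus reaches relative error $\varepsilon$ with $O(\mu^{-1/2}\ln(1/\varepsilon))$ reflections in total.
\item If $s\geq3$, then the worst case over $\mu$-regular families with this pattern requires at least
\[
(1+o(1))\,\frac{s-2}{2m\mu}\,\ln\frac1\varepsilon\qquad(\mu\to0)
\]
rounds, even if blockwise averaging is allowed. With blockwise averaging this number of rounds also suffices.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Write $x:=x^k$, $c:=P_Cx$ and $d:=\|x-c\|$. By (\ref{eq:fejer}), $\|y_r-c\|\leq d$ for all $r$. For each $i$, the point
\[
p_i:=\frac1L\sum_{l=1}^L\frac{y_{lm+i-1}+y_{lm+i}}2
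\]
is a mean of projections onto $C_i$, so it lies in $C_i$.

Suppose that $j\in J_i\cap J_{i'}$ with $i<i'$. Since $s\leq2$, the $j$-th component changes only at the reflections $R_i$ and $R_{i'}$. Hence
\[
(y_{lm+i-1})_j=(y_{lm})_j,\quad(y_{lm+i})_j=(y_{lm+i'-1})_j,\quad(y_{lm+i'})_j=(y_{(l+1)m})_j,
\]
and the difference of the two means telescopes:
\begin{equation}\label{eq:tele}
(p_{i'}-p_i)_j=\frac{(y_n-y_m)_j}{2L}.
\end{equation}
Define $\bar x$ by $\bar x_j:=(p_i)_j$, where $i$ is the least index with $j\in J_i$, and by $\bar x_j:=x_j$ if there is no such index. By (\ref{eq:tele}),
\[
m\,g(\bar x)^2\leq\sum_i\sum_{j\in J_i}\|(\bar x-p_i)_j\|^2\leq\frac{\|y_n-y_m\|^2}{4L^2}\leq\frac{d^2}{L^2}.
\]
Regularity and the choice of $L$ give $d(\bar x,C)\leq d/2$. Therefore
\[
\frac{d^2}4\leq\|\bar x-x\|^2\leq\sum_i\|p_i-x\|^2\leq\frac1L\sum_{r=m}^n\|y_r-x\|^2.
\]
The parallelogram law gives $\|\frac12(x+y_r)-c\|^2\leq d^2-\frac14\|y_r-x\|^2$. Averaging over $r=2,\dots,n$ and using $n-1\leq2mL$, we obtain
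\[
\|x^{k+1}-c\|^2\leq d^2-\frac{Ld^2}{16(n-1)}\leq\Bigl(1-\frac1{32m}\Bigr)d^2.
\]

(ii) Put $\mu':=m\mu/s$ and choose a block $j$ involved in $s$ sets. In $\HH_j$, let these sets be the $s$ subspaces of Proposition~\ref{prop:tree} with $\mu(q)=\mu'$, and impose no other constraints. The resulting family of $m$ sets is $\mu$-regular. Only the $j$-th component ever changes, so blockwise averaging is ordinary averaging. By (\ref{eq:q}), at least $(1+o(1))\frac{s-2}{2s\mu'}\ln\frac1\varepsilon$ rounds are needed, which is the stated bound.

For the converse, take any $\mu$-regular family with the given pattern. Work in $\HH^s$, with the normalized inner product and diagonal $D$. This space contains $s$ copies of each block. For each $j$, assign distinct copies of $\HH_j$ to the indices $i$ with $j\in J_i$. Let $\bC$ consist of those points for which, for every $i$, the copies assigned to $i$ satisfy the constraint $C_i$. Then $\bC$ is closed and convex, $\bC\cap D=C$, and for $x\in D$,
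\[
d(x,\bC)^2=\frac1s\sum_id(x,C_i)^2\geq\mu'd(x,C)^2.
\]
The projection onto $\bC$ takes one round, since different sets act on different copies. With $\beta:=1/(s-1)$, the operator $P_D-\beta P_{D^\perp}$ replaces each copy of a block by the mean of its other copies. So the iteration (\ref{eq:gap}), like that of Lemma~\ref{lem:warm}, uses only reflections and blockwise averaging. Lemma~\ref{lem:warm}, Theorem~\ref{thm:lo} and the upper bound in Theorem~\ref{thm:main} apply unchanged, with $s$, $\mu'$ and $d(\cdot,\bC)$ in place of $m$, $\mu$ and $g$.
\end{proof}

Overlap two occurs, for example, in network problems with variables on the edges and convex constraints at the vertices, and in matrix problems with constraints on the rows and on the columns.

\begin{thebibliography}{99}

\bibitem{ac} R.~Aharoni and Y.~Censor, \emph{Block-iterative projection methods for parallel computation of solutions to convex feasibility problems}, Linear Algebra Appl. \textbf{120} (1989), 165--175.

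\bibitem{abls} N.~Alon, I.~Benjamini, E.~Lubetzky, and S.~Sodin, \emph{Non-backtracking random walks mix faster}, Commun. Contemp. Math. \textbf{9} (2007), 585--603.

\bibitem{acg} F.~J. Arag\'on Artacho, Y.~Censor, and A.~Gibali, \emph{The cyclic Douglas-Rachford algorithm with $r$-sets-Douglas-Rachford operators}, Optim. Methods Softw. \textbf{34} (2019), 875--889.

\bibitem{bgr} K.~Barshad, A.~Gibali, and S.~Reich, \emph{Unrestricted Douglas-Rachford algorithms for solving convex feasibility problems in Hilbert space}, arXiv:2204.00275.

\bibitem{bb} H.~H. Bauschke and J.~M. Borwein, \emph{On projection algorithms for solving convex feasibility problems}, SIAM Rev. \textbf{38} (1996), 367--426.

\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{bnp} H.~H. Bauschke, D.~Noll, and H.~M. Phan, \emph{Linear and strong convergence of algorithms involving averaged nonexpansive operators}, J. Math. Anal. Appl. \textbf{421} (2015), 1--20.

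\bibitem{bt} J.~M. Borwein and M.~K. Tam, \emph{A cyclic Douglas-Rachford iteration scheme}, J. Optim. Theory Appl. \textbf{160} (2014), 1--29.

\bibitem{ceh} Y.~Censor, T.~Elfving, and G.~T. Herman, \emph{Averaging strings of sequential iterations for convex feasibility problems}, Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp.~101--114.

\bibitem{cm} Y.~Censor and R.~Mansour, \emph{New Douglas-Rachford algorithmic structures and their convergence analyses}, SIAM J. Optim. \textbf{26} (2016), 474--487; arXiv:1512.00409.

\bibitem{cnr} Y.~Censor, A.~Nisenbaum, and S.~Reich, \emph{Remotest operator control string-averaging methods in feasibility-seeking}, arXiv:2611.30201.

\bibitem{clp} F.~Chen, L.~Lov\'asz, and I.~Pak, \emph{Lifting Markov chains to speed up mixing}, Proc. 31st ACM Symposium on Theory of Computing, 1999, pp.~275--281.

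\bibitem{c} G.~Cimmino, \emph{Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari}, La Ricerca Scientifica \textbf{1} (1938), 326--333.

\bibitem{dp} M.~N. Dao and H.~M. Phan, \emph{Linear convergence of the generalized Douglas-Rachford algorithm for feasibility problems}, arXiv:1710.09814.

\bibitem{dy} D.~Davis and W.~Yin, \emph{Convergence rate analysis of several splitting schemes}, Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp.~115--163.

\bibitem{fg1} M.~F\"alt and P.~Giselsson, \emph{Optimal convergence rates for generalized alternating projections}, arXiv:1703.10547.

\bibitem{fg2} M.~F\"alt and P.~Giselsson, \emph{Generalized alternating projections on manifolds and convex sets}, arXiv:2101.07286.

\bibitem{fb} G.~Fran\c{c}a and J.~Bento, \emph{Markov chain lifting and distributed ADMM}, arXiv:1703.03859.

\bibitem{gg} D.~Gordon and R.~Gordon, \emph{Component-averaged row projections: A robust, block-parallel scheme for sparse linear systems}, SIAM J. Sci. Comput. \textbf{27} (2005), 1092--1117.

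\bibitem{gpr} L.~G. Gubin, B.~T. Polyak, and E.~V. Raik, \emph{The method of projections for finding the common point of convex sets}, USSR Comput. Math. Math. Phys. \textbf{7} (1967), 1--24.

\bibitem{h} U.~Haagerup, \emph{An example of a non nuclear $C^*$-algebra, which has the metric approximation property}, Invent. Math. \textbf{50} (1979), 279--293.

\bibitem{nng} I.~Necoara, Yu.~Nesterov, and F.~Glineur, \emph{Linear convergence of first order methods for non-strongly convex optimization}, Math. Program. \textbf{175} (2019), 69--107.

\bibitem{p} G.~Pierra, \emph{Decomposition through formalization in a product space}, Math. Program. \textbf{28} (1984), 96--115.

\bibitem{ps} T.~Pytlik and R.~Szwarc, \emph{An analytic family of uniformly bounded representations of free groups}, Acta Math. \textbf{157} (1986), 287--309.

\bibitem{sv} T.~Strohmer and R.~Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl. \textbf{15} (2009), 262--278.

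\bibitem{sy} R.~Sun and Y.~Ye, \emph{Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version}, Math. Program. \textbf{185} (2021), 487--520.

\bibitem{xxs} P.~Xiao, Z.~Xiao, and R.~Sun, \emph{Understanding limitation of two symmetrized orders by worst-case complexity}, arXiv:1910.04366.

\bibitem{zg} M.~Zamani and F.~Glineur, \emph{Exact convergence rate of the subgradient method by using Polyak step size}, arXiv:2407.15195.

\bibitem{zh} G.~Zhang and R.~Heusdens, \emph{Distributed optimization using the primal-dual method of multipliers}, IEEE Trans. Signal Inform. Process. Netw. \textbf{4} (2018), 173--187.

\end{thebibliography}

\end{document}
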